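\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}

\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\pCVaR}{\widetilde{\CVaR}}

\title{A Short Proof of Bellman Local Optimality for Markov Decision Processes with Long-Run CVaR Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The long-run CVaR (Conditional Value at Risk) of a Markov decision
process measures the upper tail of its one-step cost in steady state.
Xia and Glynn characterized the locally optimal policies by a Bellman
local optimality equation, using the derivative of CVaR along mixed
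policies. In this paper, we give a proof that uses no derivative and
no continuity of the stationary distribution or of the quantile. We
write the CVaR difference of two policies as a minimum of averages of
Bellman residuals, and read off necessity and sufficiency from their
signs. This proves the original statement for every policy whose
steady-state quantile is unique, and hence for all policies at all
but finitely many probability levels. Without uniqueness the original
statement is false, as a two-state example shows. The same proof
gives the exact condition at every level: the equation must hold at
each cost value that is a quantile. Convergence of policy iteration
follows, as do extensions to mean-CVaR optimization and random costs.
\end{abstract}

\section{Introduction}\label{sec_intro}
A Markov decision process (MDP) is usually optimized by comparing
actions one state at a time. For the long-run average cost, this is
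justified by a performance difference formula, which yields both the
Bellman equation and policy iteration
\citep{Howard60,Puterman94,Cao07}. Risk criteria are nonlinear in the
cost distribution, so the formula does not apply to them directly.

Conditional value at risk (CVaR) is the mean of the worst $1-\alpha$
fraction of the outcomes of a loss. \cite{Rockafellar02} expressed it
as a minimum of expectations over a scalar threshold, and
\cite{Bauerle11} used this expression to treat the CVaR of discounted
total costs. \cite{XG22} considered the CVaR of the one-step cost in
the steady state of a finite ergodic MDP. Their main result
(Theorem~4, with Theorem~3 and Remark~3) states that a deterministic
policy is locally optimal among mixed policies if and only if it
satisfies a Bellman equation whose threshold is its own value at risk
(VaR). The convergence of their algorithm to a local optimum
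(Theorem~5) rests on this result. The abstract of the journal version
\citep{XZG23} announces the same characterization. We have not
examined the full text of that version, whose hypotheses may differ,
and our comments concern only the 2022 preprint.

The arguments known to us all control how the steady state moves when
the policy is perturbed. \cite{XG22} isolate a remainder caused by
the change of VaR, analyze it by partitioning the state-action pairs,
derive a derivative formula, and appeal to a Taylor expansion.
\citet[Proposition~3]{Wang26} treat costs with densities under a
strict action gap. They use Lipschitz estimates for the stationary
distribution and the VaR to obtain a quadratic bound on the
remainder. A third possible route is polyhedral difference-of-convex
programming, where local optimality is decided by testing every
active affine piece; see \cite{Pham97} and
\citet[Theorem~3.3]{Huong24}. To apply it here, one would pass to
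occupation measures, compare their neighborhoods with those of
policies, and convert a subdifferential inclusion into a Bellman
equation.

In this paper, we show that no such control is needed. We keep the
minimum over thresholds inside the difference formula, and we absorb
the suboptimality of each threshold into its Bellman residual $B^d$.
For a deterministic policy $d$ and any stationary policy $u$, this
gives
\[
\CVaR^u-\CVaR^d=\min_{y}\sum_{i}\pi^u(i)\sum_a u(i,a)B^d(y,i,a).
\]
The inner sums are linear in $u$, and their signs near $d$ can be
read off directly. The stationary probabilities $\pi^u(i)$ then
matter only because they are positive. Several ingredients are
borrowed. The pseudo CVaR, the finite threshold set, the local
optimality equation and the descent argument for the algorithm are
due to \cite{XG22}. For a fixed threshold, the identity is the
classical difference formula, which also appears as equation~(2) of
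\cite{Wang26}. Testing all minimizing thresholds is the active-piece
principle mentioned above.

This paper makes three contributions. First, we give an elementary
proof of the characterization. It allows ties between actions and
gives optimality in a full neighborhood of randomized policies.
Second, we correct the statement. The sufficiency claim of
\cite{XG22} can fail when the steady-state distribution function
takes the value $\alpha$ exactly, so it cannot be proved as written.
We prove it unchanged in every other case, and the same argument
gives a necessary and sufficient condition in the exceptional case.
Third, we recover the local optimality conclusion of \cite{Wang26}
without densities or Lipschitz estimates.

Section~\ref{sec_model} sets up the model, and
Section~\ref{sec_result} contains the complete proof and the
algorithm. Section~\ref{sec_ext} treats two extensions.
Section~\ref{sec_example} gives the counterexample, and
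Section~\ref{sec_conclusion} concludes.

\section{Problem Formulation}\label{sec_model}
The MDP has a finite state space $\mathcal S$, a finite action space
$\mathcal A$, transition probabilities $p(j|i,a)$ and costs $c(i,a)$.
Let $\mathbb C$ be the finite set of all cost values. A stationary
randomized policy $u\in\mathcal D$ chooses action $a$ at state $i$
with probability $u(i,a)$. A deterministic policy
$d\in\mathcal D_0\subseteq\mathcal D$ chooses $d(i)$. As in
\cite{XG22}, every $u\in\mathcal D$ is assumed to induce an ergodic
(irreducible and aperiodic) chain. Its stationary distribution
$\pi^u$ is positive, and $\pi^u(i,a):=\pi^u(i)u(i,a)$ satisfies
\begin{equation}\label{eq_balance}
\sum_{i,a}\pi^u(i,a)p(j|i,a)=\pi^u(j),\qquad j\in\mathcal S.
\end{equation}

Fix $\alpha\in(0,1)$. For an integrable random variable $X$ with
quantile function $q(s):=\inf\{w:\mathbb P(X\le w)\ge s\}$, let
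\begin{equation}\label{eq_def}
\VaR(X):=q(\alpha),\qquad
\CVaR(X):=\frac1{1-\alpha}\int_\alpha^1q(s)\,ds.
\end{equation}
\cite{XG22} also write CVaR as $\mathbb E[X\,|\,X\ge\VaR(X)]$. For
discrete variables the two expressions can differ, and
\eqref{eq_def} is the one required by their Lemma~1 and everything
built on it. We return to this point in Section~\ref{sec_example}.

Let $C^u_t$ be the cost at time $t$ under $u$. Let $C^u$ be the
steady-state cost, that is, $c(i,a)$ with $(i,a)$ drawn from $\pi^u$.
The objective to be minimized is
\[
\CVaR^u:=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\CVaR(C^u_t),
\]
and we put $\VaR^u:=\VaR(C^u)$. For a threshold $y$, the transformed
cost and the \emph{pseudo CVaR} are
\[
\tilde c(y,i,a):=y+\frac{[c(i,a)-y]^+}{1-\alpha},\qquad
\pCVaR^u(y):=\sum_{i,a}\pi^u(i,a)\tilde c(y,i,a).
\]

The cost values that are $\alpha$-quantiles of $C^d$ form the set
\begin{equation}\label{eq_Y}
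\mathbb Y^d:=\{y\in\mathbb C:\
\mathbb P(C^d<y)\le\alpha\le\mathbb P(C^d\le y)\},
\end{equation}
whose smallest element is $\VaR^d$. We call $d$ \emph{regular} if
$\mathbb P(C^d\le\VaR^d)>\alpha$. In that case
$\mathbb Y^d=\{\VaR^d\}$. All deterministic policies are regular
unless $\alpha$ lies in the finite set
\[
\mathcal E:=\{\mathbb P(C^d\le y):\ d\in\mathcal D_0,\ y\in\mathbb C\}.
\]

\section{Main Results}\label{sec_result}
We begin with the minimization formula of \cite{Rockafellar02}, and
include a proof for completeness.

\begin{lemma}\label{lem_RU}
For integrable $X$ and $y\in\mathbb R$, we have
$y+\frac1{1-\alpha}\mathbb E[X-y]^+\ge\CVaR(X)$. Equality holds if
and only if $\mathbb P(X<y)\le\alpha\le\mathbb P(X\le y)$, and in
particular at $y=\VaR(X)$.
\end{lemma}
\begin{proof}
Under Lebesgue measure on $(0,1)$, the nondecreasing function $q$ has
the law of $X$. Hence $1-\alpha$ times the difference of the two
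sides is
\[
\int_0^1[q-y]^+ds-\int_\alpha^1(q-y)\,ds
=\int_0^\alpha[q-y]^+ds+\int_\alpha^1[y-q]^+ds\ \ge\ 0.
\]
The first integral on the right vanishes exactly when
$\mathbb P(X\le y)\ge\alpha$, and the second exactly when
$\mathbb P(X\ge y)\ge1-\alpha$.
\end{proof}

Since $\VaR(C^u_t)\in\mathbb C$, Lemma~\ref{lem_RU} expresses
$\CVaR(C^u_t)$ as a minimum over the finite set $\mathbb C$. By
ergodicity, the term indexed by $y$ tends to $\pCVaR^u(y)$. Therefore
\begin{equation}\label{eq_min}
\CVaR^u=\min_{y\in\mathbb C}\pCVaR^u(y)=\CVaR(C^u).
\end{equation}

For $d\in\mathcal D_0$, the \emph{potential} $g^d(y,\cdot)$ is a
solution of the Poisson equation
\begin{equation}\label{eq_poisson}
g^d(y,i)+\pCVaR^d(y)=\tilde c(y,i,d(i))+\sum_jp(j|i,d(i))g^d(y,j),
\qquad i\in\mathcal S.
\end{equation}
It exists and is unique up to an additive constant. Indeed, if $P^d$
is the transition matrix of $d$, the left kernel of $I-P^d$ is
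spanned by $\pi^d$. So the range of $I-P^d$ consists of the vectors
of $\pi^d$-mean zero, and its kernel consists of the constants.

Define the \emph{Bellman residual}
\begin{equation}\label{eq_B}
B^d(y,i,a):=\tilde c(y,i,a)+\sum_jp(j|i,a)g^d(y,j)-g^d(y,i)-\CVaR^d.
\end{equation}
Here we subtract the true CVaR at every threshold, not the pseudo
CVaR. By \eqref{eq_poisson} and Lemma~\ref{lem_RU}, at every state
$i$,
\begin{equation}\label{eq_sign}
B^d(y,i,d(i))=\pCVaR^d(y)-\CVaR^d\quad
\begin{cases}
=0,& y\in\mathbb Y^d,\\
>0,& y\in\mathbb C\setminus\mathbb Y^d.
\end{cases}
\end{equation}
These residuals give a difference formula with no remainder.

\begin{lemma}\label{lem_diff}
For all $d\in\mathcal D_0$ and $u\in\mathcal D$,
\begin{equation}\label{eq_diff}
\CVaR^u-\CVaR^d=\min_{y\in\mathbb C}\
\sum_i\pi^u(i)\sum_au(i,a)B^d(y,i,a).
\end{equation}
\end{lemma}
\begin{proof}
Average \eqref{eq_B} with weights $\pi^u(i,a)$. The two potential
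terms cancel by \eqref{eq_balance}, which leaves
$\pCVaR^u(y)-\CVaR^d$. Now minimize over $y$ and use \eqref{eq_min}.
\end{proof}

The \emph{Bellman local optimality equation} for $d$ at a threshold
$y\in\mathbb Y^d$ is
\begin{equation}\label{eq_bellman}
g^d(y,i)+\CVaR^d=\min_{a\in\mathcal A}
\Big\{\tilde c(y,i,a)+\sum_jp(j|i,a)g^d(y,j)\Big\},
\qquad i\in\mathcal S.
\end{equation}
By \eqref{eq_sign}, it holds if and only if $B^d(y,i,a)\ge0$ for all
$i$ and $a$, or equivalently, if and only if $d(i)$ attains the
minimum at every $i$. The equation of \cite{XG22} is the case
$y=\VaR^d$. We also use their notion of local optimality.

\begin{definition}\label{def_local}
For $d,d'\in\mathcal D_0$ and $\delta\in[0,1]$, the mixed policy
$d^{\delta,d'}\in\mathcal D$ chooses, at each visit to state $i$,
the action $d'(i)$ with probability $\delta$ and $d(i)$ otherwise.
The policy $d$ is locally optimal if, for some $\epsilon\in(0,1]$,
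$\CVaR^{d^{\delta,d'}}\ge\CVaR^d$ for all $d'\in\mathcal D_0$ and
$\delta\in[0,\epsilon]$.
\end{definition}

\begin{theorem}\label{thm_main}
For every $\alpha\in(0,1)$ and $d\in\mathcal D_0$, the following are
equivalent.
\begin{enumerate}
\item[(a)] Equation \eqref{eq_bellman} holds at every
$y\in\mathbb Y^d$.
\item[(b)] There is $\epsilon\in(0,1]$ such that $\CVaR^u\ge\CVaR^d$
for all $u\in\mathcal D$ with $\min_iu(i,d(i))\ge1-\epsilon$.
\item[(c)] The policy $d$ is locally optimal.
\end{enumerate}
In particular, the equation at $y=\VaR^d$ is always necessary for
local optimality, and thus for global optimality. If $d$ is regular,
it is necessary and sufficient for local optimality.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). By \eqref{eq_sign} and finiteness, there are
$\gamma,M>0$ such that $B^d(y,i,d(i))\ge\gamma$ for
$y\in\mathbb C\setminus\mathbb Y^d$, and $B^d\ge-M$ on
$\mathbb C\times\mathcal S\times\mathcal A$. Put
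$\epsilon:=\gamma/(\gamma+M)$ and let $u$ be as in (b). If
$y\in\mathbb Y^d$, every inner sum in \eqref{eq_diff} is nonnegative
by (a). If $y\notin\mathbb Y^d$, then
\begin{equation}\label{eq_key}
\sum_au(i,a)B^d(y,i,a)\ \ge\ (1-\epsilon)\gamma-\epsilon M\ =\ 0.
\end{equation}
Hence the right-hand side of \eqref{eq_diff} is nonnegative.

(b)$\Rightarrow$(c). Take $u=d^{\delta,d'}$ with
$\delta\le\epsilon$.

(c)$\Rightarrow$(a). Suppose that $B^d(y,k,a)<0$ for some
$y\in\mathbb Y^d$, state $k$ and action $a$. Let $d'$ agree with $d$
except that $d'(k)=a$, and let $u=d^{\delta,d'}$. By \eqref{eq_sign},
the double sum in \eqref{eq_diff} at this $y$ has only one nonzero
term. Thus, for every $\delta\in(0,1]$,
\[
\CVaR^u-\CVaR^d\ \le\ \pi^u(k)\,\delta\,B^d(y,k,a)\ <\ 0,
\]
and $d$ is not locally optimal.
\end{proof}

\begin{remark}
For $\alpha\notin\mathcal E$, Theorem~\ref{thm_main} contains
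Theorems~3 and~4 and Remark~3 of \cite{XG22} as stated there. Those
authors define $\VaR^d$ as $\lim_t\VaR(C^d_t)$. The convergence used
for \eqref{eq_min} shows that $\VaR(C^d_t)\in\mathbb Y^d$ for all
large $t$. So the two definitions agree for regular policies, and
necessity holds under their definition whenever the limit exists.
\end{remark}

\begin{remark}\label{rem_level}
The single equation at $v=\VaR^d$ has an exact meaning even when $d$
is not regular. At every level $\alpha'$ in the interval
$J:=(\mathbb P(C^d<v),\mathbb P(C^d\le v))$, the policy $d$ is regular
with VaR equal to $v$. This interval contains all levels slightly
below $\alpha$. At each level $\alpha'\in J\cup\{\alpha\}$ we have
$\CVaR^d=\pCVaR^d(v)$. The additive term $v$ therefore cancels in
\eqref{eq_poisson} and \eqref{eq_B}, and $(1-\alpha')B^d(v,i,a)$ does
not depend on $\alpha'$. By Theorem~\ref{thm_main}, the equation at
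$v$ holds at level $\alpha$ if and only if $d$ is locally optimal at
every level in $J$.
\end{remark}

Theorem~\ref{thm_main} supplies the stopping rule of
Algorithm~\ref{algo}. The algorithm of \cite{XG22}, which we call the
\emph{original algorithm}, is obtained by replacing $\mathbb Y^d$ with
$\{\VaR^d\}$. The two take the same steps until the original one
stops.

\begin{algorithm}[htbp]
\caption{Policy iteration with a test at every quantile.}\label{algo}
\begin{algorithmic}[1]
\State start from any $d\in\mathcal D_0$;
\Loop
\State evaluation: compute $\pi^d$, $\mathbb Y^d$, and $g^d(y,\cdot)$
for $y\in\mathbb Y^d$;
\State if \eqref{eq_bellman} holds at every $y\in\mathbb Y^d$, stop
and return $d$;
\State pick $y\in\mathbb Y^d$ at which \eqref{eq_bellman} fails,
preferring $y=\VaR^d$;
\State improvement: pick $d'(i)\in\argmin_aB^d(y,i,a)$ for each $i$,
preferring $d(i)$;
\State replace $d$ by $d'$;
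\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_algo}
Both algorithms strictly decrease the long-run CVaR at each
improvement and stop after finitely many steps. The output of
Algorithm~\ref{algo} is always locally optimal. The output of the
original algorithm is locally optimal whenever it is regular, and in
particular whenever $\alpha\notin\mathcal E$.
\end{theorem}
\begin{proof}
At an improvement, $B^d(y,i,d'(i))\le B^d(y,i,d(i))=0$ for all $i$,
with strict inequality for some $i$. So \eqref{eq_diff} gives
$\CVaR^{d'}<\CVaR^d$. Since $\mathcal D_0$ is finite, both algorithms
stop, and Theorem~\ref{thm_main} applies to their outputs.
\end{proof}

\section{Extensions}\label{sec_ext}
The proofs of the two theorems use only \eqref{eq_sign} and
\eqref{eq_diff}. We describe two other settings in which these
relations hold.

\subsection{Long-Run Mean-CVaR Optimization}
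Consider the objective $\CVaR^u+\beta\,\mathbb E[C^u]$ for a fixed
real $\beta$. Replace $\tilde c(y,i,a)$ by
$\tilde c(y,i,a)+\beta c(i,a)$, and replace the long-run CVaR by the
new objective. The pseudo CVaR increases by $\beta\,\mathbb E[C^u]$,
which does not depend on $y$. Hence \eqref{eq_sign} and
\eqref{eq_diff} hold with the same set $\mathbb Y^d$, and
Theorems~\ref{thm_main} and~\ref{thm_algo} hold with the same proofs.

\subsection{Random Costs}
Let the cost at $(i,a)$ be an integrable random variable $C(i,a)$.
Then $C^u$ is the mixture of these variables with weights
$\pi^u(i,a)$, and we take $\CVaR^u:=\CVaR(C^u)$. Put
$\tilde c(y,i,a):=y+\frac1{1-\alpha}\mathbb E[C(i,a)-y]^+$, and replace
$\mathbb C$ throughout by the compact interval
\[
K:=\Big[\min_{i,a}\VaR(C(i,a)),\ \max_{i,a}\VaR(C(i,a))\Big].
\]
The distribution function of every $C(i,a)$ is below $\alpha$ to the
left of $K$, and is at least $\alpha$ at the right endpoint of $K$.
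So $K$ contains $\VaR(C^u)$ for every $u$, and
\eqref{eq_min}--\eqref{eq_diff} remain valid. The residuals are
continuous in $y$. Indeed, $\tilde c$ is continuous in $y$, and the
potential of $\pi^d$-mean zero depends linearly on $\tilde c$.

\begin{theorem}\label{thm_random}
With random costs, local optimality of $d\in\mathcal D_0$ implies
statement (a) of Theorem~\ref{thm_main}. Conversely, if
$B^d(y,i,a)>0$ for all $y\in\mathbb Y^d$, all $i$ and all
$a\ne d(i)$, then statement (b) holds.
\end{theorem}
\begin{proof}
The proof of necessity is unchanged. For the converse, let $K_0$ be
the set of $y\in K$ such that $B^d(y,i,a)\le0$ for some $i$ and some
$a\ne d(i)$. This set is compact and disjoint from $\mathbb Y^d$. By
\eqref{eq_sign} and continuity, there are $\gamma,M>0$ such that
$B^d(y,i,d(i))\ge\gamma$ and $B^d(y,i,a)\ge-M$ for all $y\in K_0$,
$i$ and $a$. With $\epsilon=\gamma/(\gamma+M)$ and $u$ as in (b),
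inequality \eqref{eq_key} holds for $y\in K_0$. For
$y\in K\setminus K_0$, all residuals are nonnegative. Hence
\eqref{eq_diff} is nonnegative.
\end{proof}

In \cite{Wang26}, the positive density assumption forces
$\mathbb Y^d=\{\VaR^d\}$, and the strict action gap is the hypothesis
of the converse above. Theorem~\ref{thm_random} therefore gives the
local optimality conclusion of their Proposition~3. We do not claim
the quantitative inequality in that proposition.

\section{Numerical Examples}\label{sec_example}
Our first example shows that the regularity condition cannot be
removed from the original statements. Consider the MDP in
Table~\ref{tab}, with $\alpha=1/2$. All transition probabilities are
positive, so every policy is ergodic.

\begin{table}[htbp]
\centering
\begin{tabular}{cc|ccc|ccc}
\toprule
$i$ & $a$ & $c(i,a)$ & $p(1|i,a)$ & $p(2|i,a)$
 & $B^d(0,i,a)$ & $B^d(1,i,a)$ & $B^d(2,i,a)$\\
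\midrule
1 & $a_1$ & 0 & $1/2$ & $1/2$ & 0 & 0 & 0\\
1 & $a_2$ & 1 & $3/4$ & $1/4$ & 1 & $-1/2$ & 0\\
2 & $a_1$ & 2 & $1/2$ & $1/2$ & 0 & 0 & 0\\
2 & $a_2$ & 3 & $1/2$ & $1/2$ & 2 & 2 & 2\\
\bottomrule
\end{tabular}
\caption{A two-state MDP and the residuals of $d=(a_1,a_1)$ at
$\alpha=1/2$.}\label{tab}
\end{table}

Under $d=(a_1,a_1)$, the cost is uniform on $\{0,2\}$ at every time
$t\ge1$. So $\VaR^d=0$ under either definition, $\CVaR^d=2$, and
$\mathbb Y^d=\{0,1,2\}$. For these thresholds,
$g^d(y,\cdot)=(y,4-y)$ solves \eqref{eq_poisson}, which gives the
residuals in the table. Equation \eqref{eq_bellman} holds at
$y=\VaR^d$, with a unique minimizing action at each state. The
original algorithm started at $d$ therefore returns $d$.

Now let $d'=(a_2,a_1)$ and $0<\delta\le1$. Under $d^{\delta,d'}$, the
steady-state cost takes the values $0,1,2$ with probabilities
\[
\frac{2-2\delta}{4-\delta},\qquad
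\frac{2\delta}{4-\delta},\qquad
\frac{2-\delta}{4-\delta}.
\]
The first and last are both below $1/2$. So the VaR is $1$, and
\[
\CVaR^{d^{\delta,d'}}=1+2\cdot\frac{2-\delta}{4-\delta}
=2-\frac{\delta}{4-\delta}<\CVaR^d.
\]
Thus $d$ is not locally optimal, contrary to Theorems~4 and~5 of
\cite{XG22}. The derivative at $\delta=0$ is $-1/4$, whereas their
Lemma~4 gives $+1/2$. The proof of that lemma treats the VaR as
continuous in $\delta$, but here it jumps from $0$ to $1$. The
equation also holds at $y=2$, so testing only the smallest and
largest quantiles would not be enough. Algorithm~\ref{algo} finds the
violation at $y=1$ and moves to $d'$, whose CVaR is $5/3$.

The same MDP confirms that the equation is not sufficient for global
optimality. At $\alpha=2/5$, the policy $d$ is regular and locally
optimal by Remark~\ref{rem_level}, yet
$\CVaR^d=15/9>14/9=\CVaR^{d'}$.

Our second example shows that reading CVaR as
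$\mathbb E[X\,|\,X\ge\VaR(X)]$ does not rescue the original statement.
Take three states, uniform transitions under both actions, and
$\alpha=1/2$. Let the costs be $(0,1,2)$ under $a_1$ and $(1,1,2)$
under $a_2$. The policy that always uses $a_1$ has VaR equal to $1$
and attains the minimum in \eqref{eq_bellman} at every state. Using
$a_2$ with probability $\delta>0$ leaves the VaR unchanged and lowers
the conditional expectation from $3/2$ to $(3+\delta)/(2+\delta)$.

\section{Discussion and Conclusion}\label{sec_conclusion}
Local optimality for the long-run CVaR is decided by the signs of the
residuals in one identity. At a threshold that is a quantile, the
current action has residual zero, so any negative residual gives an
improvement. At any other threshold, the current action has a
positive residual, which a small amount of randomization cannot
cancel. This proves the characterization of Xia and Glynn for regular
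policies, and shows what must be added for the others.

Positivity of the stationary distribution is used only for necessity
and for strict descent. The implication (a)$\Rightarrow$(b) therefore
also holds for aperiodic unichain MDPs. A necessary and sufficient
condition for that class would have to account for transient states,
and we leave it for future work.

\end{document}
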